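# On the Dimension-Free Concentration of Subgraph Generated Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgraph generated model (SUGM) builds a network from independently sampled subgraphs. We prove that the neighborhoods of the agents in any SUGM satisfy a version of Talagrand's convex distance inequality with an absolute constant. If subgraphs have at most $M$ nodes, Talagrand's exponent $2$ becomes $M+1$. More generally, agent $i$ can be given the exponent $k_i+1\ge2$ whenever the numbers $1/k_i$ sum to at most one on each subgraph. For fixed subgraph types on finitely many populations, this condition is also necessary for an inequality that is uniform over population sizes and probabilities. The inequality follows from a general coupling theorem for finite random vectors whose relative entropy is subadditive under all pinnings. As applications, we show that for bounded $M$ the aggregate outcomes of uniformly contractive network games concentrate around their medians once the largest Katz centrality vanishes. We also show that the number of seeds needed to reach $\ell$ adopters in a monotone contagion fluctuates by $O(\ell^{M/(M+1)})$, whatever the network size.

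## 1 Introduction

A planner who wants to start the adoption of a product, or to forecast an equilibrium, rarely observes the network of interactions. Often only a statistical model of that network is available. The model is useful to the extent that its realizations lead to nearly the same outcome.

Chandrasekhar and Jackson [2] introduced the *subgraph generated model* (SUGM), in which triangles, cliques and other groups form as units. Xu and Parise [1] asked which features of a realized SUGM can be predicted from the model alone. They bounded the spectral distance between the realized and expected adjacency matrices. They deduced convergence of three centrality measures for models with polynomially growing degrees, under regularity and spectral gap assumptions, and left network games and contagion as open directions.

Comparison with the expected network is not suited to sparse networks, discontinuous decisions or multiple equilibria. These settings still have one feature in common: the behavior of an agent depends on the network only through the agent's own neighborhood. We therefore study the concentration of the vector of neighborhoods itself.

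Any two of its coordinates may be dependent, and resampling the links of one agent may change all of them. Classical inequalities can be applied to the independent subgraphs instead, but the resulting bounds grow with the number of subgraphs.

### 1.1 Contributions

Our first contribution is a convex distance inequality for every weighted or unweighted SUGM (Theorem 3.1). It makes no assumption on degrees, overlaps or generating probabilities. Suppose that changing the neighborhoods of a set $S$ of agents lowers a statistic by at most $\sum_{i\in S}c_i$. The inequality then bounds the fluctuations of the statistic by an absolute constant times the typical size of $\|c\|_{1+1/M}$, where $M$ is the largest subgraph size. The weights $c_i$ may depend on the realized network, as centralities and cascades do.

The main technical step is Theorem 3.4, which is not specific to networks. It turns subadditivity of relative entropy, assumed under every conditioning on coordinates, into a coupling inequality.

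Our second contribution is a pair of converses. For fixed subgraph types on finitely many populations, Theorem 3.1 gives exactly the exponents for which a uniform inequality exists (Proposition 3.7). In particular, Talagrand's exponent $2$ fails even for independent links. Moreover, all statistics with unit weights are predictable to within $o(n)$, in all SUGMs with subgraphs of size at most $M_n$, if and only if $M_n=o(\ln n)$ (Proposition 3.8).

Our third contribution is to apply the inequality to contractive games, monotone contagion and games with multiple equilibria. In each case the prediction is a typical value under the model, which need not be the value on the expected network.

Besides [1], [2], our work is mainly related to Talagrand's inequality for independent coordinates [3] and its coupling proofs by Marton [4] and Dembo [5]. We take the two-measure form of Theorem 3.4 from them. Extensions under mixing or Dobrushin conditions [6], [7] keep the exponent $2$, so their constants cannot be uniform over SUGMs. Bounded difference inequalities for dependency graphs [8] deteriorate with that graph, which here may be complete.

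Neighborhoods in a SUGM form a *read-$M$ family*: each independent input affects at most $M$ of them. Shearer's lemma [9] and Finner's inequality [10] control sums and products of such variables, and the tail bounds of [11], [12] concern sums. Our condition on the exponents is the one in Finner's inequality. Our general hypothesis is a form of entropic independence [13].

Revealing random coordinates is a standard localization scheme [14]. The closest precedent for our method is due to Eldan and Shamir [15]. They couple two localization processes to bound by $O(\beta n^{2-c/\beta})$ the variance of Hamming Lipschitz functions under $\beta$-semi-log-concave measures on the cube.

On the applied side, equilibria on networks with independent links are studied in [16]. Centralities are known to govern the aggregation of independent signals or shocks on a fixed network [17], [18]. In Corollary 4.1 they play the same role for the randomness of the network itself.

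### 1.2 Article Structure

Section 2 defines the models and the distances. Section 3 states the inequality, outlines its proof and gives the converses. Section 4 treats games and contagion, and Section 5 concludes. Appendix A collects notation and Appendix B contains the proofs.

## 2 The Subgraph Generated Models and Two Distances

There are $n$ agents and a finite set $T$ of subgraph types. Type $t$ is a graph on $m_t$ nodes, none of them isolated, and $M:=\max_t m_t$. For each ordered list $L$ of $m_t$ distinct agents, the copy of type $t$ on $L$ is generated with probability $p(t,L)\in[0,1]$, independently of all other copies. Following [1], we consider two adjacency matrices.

- **Weighted model (wSUGM).** The entry $A_{ij}$ counts the generated copies that contain the link $\{i,j\}$.
- **Unweighted model (uSUGM).** The entry $A_{ij}$ is $1$ if this count is positive, and $0$ otherwise.

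All results hold for both. The *neighborhood* of agent $i$ is the row $A_i$. Our upper bounds use only that $A_i$ is determined by the copies containing $i$, so they also cover any other rule with this property.

Let $\mathcal N$ be the finite set of networks that have positive probability. The first distance counts the agents whose neighborhoods differ:
$$d(A,A'):=|\{i:A_i\ne A'_i\}|,\qquad d(A,\mathcal B):=\min_{A'\in\mathcal B}d(A,A').$$
We call a statistic $f:\mathcal N\to\mathbb R$ *stable* if $|f(A)-f(A')|\le d(A,A')$ for all $A,A'\in\mathcal N$.

The second distance depends on positive numbers $k_1,\dots,k_n$. For a nonempty set $\mathcal B\subseteq\mathcal N$, the *convex distance* is
$$\mathcal D(A,\mathcal B):=\min_{\eta}\sum_{i=1}^n\frac{v_i^{\,k_i+1}}{k_i+1},\qquad v_i:=\eta\{A':A'_i\ne A_i\},\tag{1}$$
where $\eta$ ranges over the probability measures on $\mathcal B$. It is small when $A$ can be moved to a random member of $\mathcal B$ in a way that is unlikely to affect any given agent. For $k_i=1$ it is half the square of Talagrand's distance.

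## 3 Concentration Theory

This section presents the main theorem, the coupling result behind it, and the converses.

### 3.1 The Convex Distance Inequality

**Theorem 3.1.** *Let $A$ be generated by a SUGM, weighted or unweighted. Let $k_1,\dots,k_n\ge1$ be real numbers such that*
$$\sum_{i\in L}\frac1{k_i}\le1\quad\text{whenever }p(t,L)>0.\tag{A1}$$
*Then, for every nonempty $\mathcal B\subseteq\mathcal N$,*
$$\Pr[A\in\mathcal B]\;\mathbb E\left[\exp\left(\frac{\mathcal D(A,\mathcal B)}{768}\right)\right]\le1.$$

The choice $k_i=M$ always satisfies (A1). We write $C_M:=768(M+1)$.

For this choice the theorem has a concrete reading. Draw $M+1$ networks independently from the optimal $\eta$ in (1). The expected number of agents whose neighborhood in $A$ appears in none of them is $\sum_iv_i^{M+1}$. Hence, with probability at least $1-e^{-u}/\Pr[A\in\mathcal B]$, some $M+1$ members of $\mathcal B$ together reproduce the neighborhoods of all but $C_Mu$ agents. This number does not depend on $n$.

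For applications we mostly use the following form.

**Corollary 3.2.** *Let $A$ be generated by a SUGM. Suppose that $f:\mathcal N\to\mathbb R$ and $c:\mathcal N\to\mathbb R_+^n$ satisfy*
$$f(A)-f(A')\le\sum_{i:\,A_i\ne A_i'}c_i(A)\quad\text{for all }A,A'\in\mathcal N.\tag{2}$$
*Let $\Lambda>0$ be such that $\Pr[\|c(A)\|_{1+1/M}>\Lambda]\le\delta\le1/4$. Then, for every $u>0$,*
$$\Pr\big[|f(A)-\operatorname{med}f|\ge u\Lambda\big]\le\delta+6\exp\left(-u^{M+1}/C_M\right).$$

### 3.2 Setup for the Coupling Argument

Let $\mu$ be a probability measure on a product $\Omega_1\times\dots\times\Omega_n$ of finite sets. A *pinning* of $\mu$ is obtained by conditioning on the values of some coordinates, possibly none, where the conditioning event has positive probability. Write $H(\cdot\|\cdot)$ for relative entropy and $\nu_i$ for the $i$th marginal of $\nu$. We assume that
$$\sum_{i=1}^n\frac{H(\nu_i\|\lambda_i)}{k_i}\le H(\nu\|\lambda)\quad\text{for every pinning }\lambda\text{ of }\mu\text{ and every }\nu\ll\lambda.\tag{A2}$$

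For SUGMs, this is a weighted form of Shearer's lemma.

**Lemma 3.3.** *Let $Y_i$ record which of the copies containing agent $i$ are generated. If (A1) holds, then the law of $(Y_1,\dots,Y_n)$ satisfies (A2).*

Theorem 3.1 then follows from the next result.

**Theorem 3.4.** *Suppose that $\mu$ satisfies (A2) with $k_1,\dots,k_n\ge1$. For all probability measures $\nu,\nu'\ll\mu$ there is a coupling of $Y\sim\nu$ and $Y'\sim\nu'$ such that*
$$\sum_{i=1}^n\frac{\mathbb E\big[\Pr[Y_i'\ne Y_i\mid Y]^{\,k_i+1}\big]}{k_i+1}\le768\,\big(H(\nu\|\mu)+H(\nu'\|\mu)\big).$$

We summarize the proof here and give the details in Appendix B.4. During a short time $h$, we try to match coordinate $i$ of $Y$ and $Y'$, and we reveal its common value if we succeed. The rate of a match is $1/k_i$ times the harmonic mean of the two marginal densities. Conditioning on the result may increase the relative entropies. The first lemma bounds this increase, with a fourth-order term to spare.

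**Lemma 3.5.** *Let $g,g'$ be probability densities on a finite probability space. Set*
$$\theta:=\frac{g-g'}{g+g'},\qquad\rho:=g(1-\theta)=g'(1+\theta),$$
*with $\theta=0$ where $g=g'=0$. Then*
$$-\mathbb E[\rho\ln(gg')]\le\mathbb E[g\ln g]+\mathbb E[g'\ln g']-\frac1{12}\mathbb E[g\theta^4].$$

Given $Y$, a match is slowed down by the factor $1-\theta$. The second lemma provides a cost function for which the spare term pays for this delay.

**Lemma 3.6.** *For $k\ge1$, let $q:=k+1$ and*
$$\phi_k(v):=\frac{v^q+\frac94v^{4q/3}}{768\,q},\qquad\psi_k(v):=v\phi_k'(v)-\phi_k(v).$$
*Then, for all $v\in[0,1]$ and $\theta\in\mathbb R$,*
$$(1-\theta)\psi_k(v)+\frac{\theta^4}{12}\ge k\,\phi_k(v).$$

Together, the lemmas show that any excess of the coupling cost over the entropy is multiplied by at least $1+h$ in one step, up to $O(h^2)$. The excess is bounded above over all pinnings and all pairs of measures, so it cannot be positive.

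### 3.3 Necessary Conditions on Exponents and Subgraph Size

Divide the agents into populations $V_1,\dots,V_R$. Give node $a$ of type $t$ a label $r(t,a)\in\{1,\dots,R\}$, and assume that every label is used. A SUGM *respects the labels* if $p(t,L)=0$ unless the $a$th agent of $L$ lies in $V_{r(t,a)}$ for every $a$.

**Proposition 3.7.** *Fix the labelled types and numbers $k(1),\dots,k(R)>0$. In (1), set $k_i=k(r)$ for $i\in V_r$. The following are equivalent.*

1. *There is a constant $c>0$ such that $\Pr[A\in\mathcal B]\,\mathbb E[e^{c\mathcal D(A,\mathcal B)}]\le1$ for all population sizes, all SUGMs that respect the labels, and all nonempty $\mathcal B\subseteq\mathcal N$.*
2. *For every type $t$, we have $\sum_{a=1}^{m_t}1/k(r(t,a))\le1$.*

With one population, the smallest possible exponent is therefore $M+1$. The proof also gives, for each type on $M$ nodes and each $\epsilon>0$, arbitrarily large SUGMs in which a stable statistic fluctuates by $n^{M/(M+1)-\epsilon}$. Thus the norm in Corollary 3.2 cannot be replaced by $\|\cdot\|_q$ for any $q>1+1/M$.

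Since the constant in Theorem 3.1 is absolute, we may also let the subgraphs grow.

**Proposition 3.8.** *Let $M_n\ge2$ be a sequence of integers. The following are equivalent.*

1. *For every sequence of SUGMs on $n$ agents with subgraph sizes at most $M_n$, and every sequence of stable statistics $f_n$, we have $(f_n(A)-\operatorname{med}f_n)/n\to0$ in probability.*
2. *$M_n=o(\ln n)$.*

## 4 Application to Network Games and Contagion

We consider three classes of processes. In each, the rules may differ from agent to agent.

1. **Contractive games.** Agent $i$ chooses $a_i\in[0,1]$ and has best response $F_i(a;A_i)\in[0,1]$. We assume that
$$|F_i(a;A_i)-F_i(a';A_i)|\le\sum_jG_{ij}(A)\,|a_j-a_j'|,\tag{A3}$$
where $G(A)$ is a nonnegative matrix with row sums at most $\beta<1$. By the contraction principle there is a unique equilibrium $a^*(A)$. The normalized *Katz centrality* of the influence matrix $G(A)$ is
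$$\kappa(A):=\tfrac1n\,(I-G(A)^{\top})^{-1}\mathbf 1.$$
An example is the linear quadratic game discussed in [1]. There $F_i$ equals $b_i$ plus $\beta$ times the average action of the neighbors, which we set to zero for an isolated agent, and we take $b_i\in[0,1-\beta]$.

2. **Monotone contagion.** A set of seeds adopts at the start. In each later round, agent $i$ adopts permanently if the current set of adopters belongs to a family $\mathcal U_i(A_i)$ that is closed under taking supersets. Absolute and fractional threshold rules are examples. Let $s_\ell(A)$ be the least number of seeds that leads to at least $\ell$ adopters.

3. **General games.** Action sets and payoffs $u_i(a;A_i)$ are arbitrary. A function $O$ assigns to each action profile one of $N$ outcomes, such as the number of adopters in each of several communities.

In the following statements, $A$ is generated by an arbitrary SUGM with subgraph sizes at most $M$.

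**Corollary 4.1** (Aggregate equilibrium outcomes). *Assume (A3). Let $f(A):=\Psi(a^*(A))$, where $|\Psi(a)-\Psi(a')|\le\|a-a'\|_1/n$. If $\Lambda>0$ and $\Pr[\|\kappa(A)\|_{1+1/M}>\Lambda]\le\delta\le1/4$, then for all $u>0$,*
$$\Pr\big[|f(A)-\operatorname{med}f|\ge u\Lambda\big]\le\delta+6\exp(-u^{M+1}/C_M).$$
*In particular, if $M$ and $\beta$ are fixed and $\max_i\kappa_i(A)\to0$ in probability, then $f(A)-\operatorname{med}f\to0$ in probability.*

**Corollary 4.2** (Seeding budgets). *For every monotone contagion, every $1\le\ell\le n$ and every $u>0$,*
$$\Pr\big[|s_\ell(A)-\operatorname{med}s_\ell|\ge u\,\ell^{M/(M+1)}\big]\le6\exp(-u^{M+1}/C_M).$$

**Corollary 4.3** (Equilibrium sets). *Consider a general game, let $A'$ be an independent copy of $A$, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, the following holds for every pure Nash equilibrium $a$ on $A$. There is a profile $a'$ with $O(a')=O(a)$ at which all but*
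$$\big(C_M\,n^M\ln(N/\epsilon)\big)^{1/(M+1)}$$
*agents are best responding on $A'$.*

A planner can therefore estimate these quantities from simulated networks. The first two corollaries rely on the freedom to choose the weights after seeing the network. The central agents, and the agents reached by an optimal cascade, may be entirely different in two realizations.

## 5 Discussion and Future Work

We proved a convex distance inequality for the neighborhoods in any SUGM and determined the exponents for which such an inequality holds uniformly. It gives concentration for games and contagion without any condition on degrees.

The results have two limits. They show that outcomes are close to typical values, but do not compute those values or prove that they converge as $n$ grows. Also, the converses use specially constructed models, so a particular SUGM or statistic may concentrate better. It would be interesting to find the true fluctuation exponent of the seeding budget in homogeneous SUGMs, and to identify other network models that satisfy (A2).

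## Appendix A: Notation

We write $\nu\ll\lambda$ if the support of $\nu$ lies in that of $\lambda$. In that case $H(\nu\|\lambda):=\sum_y\nu(y)\ln(\nu(y)/\lambda(y))$. A logarithm multiplied by zero is read as zero. The symbol $\operatorname{med}f$ denotes any median of $f(A)$, and $\mathbf 1_S$ is the indicator vector of $S$. Inequalities between vectors are entrywise. In Appendix B.6, implied constants depend only on the fixed types and exponents.

## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 3.3

Enumerate the copies with $p(t,L)>0$, and let $x_1,x_2,\dots$ be their indicators. Let $J_i$ index the copies containing $i$, so that $Y_i=(x_j)_{j\in J_i}$. The vectors $Y$ and $x$ determine each other, so we may regard all measures as laws of $x$.

A pinning $\lambda$ fixes some of the $x_j$, so it is still a product measure. Denote its factors by $\lambda^{(j)}$. For $\nu\ll\lambda$, put
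$$e_j:=\mathbb E_\nu\Big[H\big(\nu(x_j\in\cdot\mid x_1,\dots,x_{j-1})\,\big\|\,\lambda^{(j)}\big)\Big]\ge0.$$
The chain rule gives $H(\nu\|\lambda)=\sum_je_j$.

Now apply the chain rule to $(x_j)_{j\in J_i}$. Its $j$th term conditions on fewer variables than $e_j$ does, so by convexity of relative entropy it is at most $e_j$. Hence $H(\nu_i\|\lambda_i)\le\sum_{j\in J_i}e_j$. Divide by $k_i$, sum over $i$ and use (A1). ∎

### B.2 Proof of Lemma 3.5

Put $w:=(g+g')/2$ and $\chi:=1-\theta^2/2$. Then $\mathbb E[w]=1$, and
$$g=w(1+\theta),\qquad g'=w(1-\theta),\qquad\rho=w(1-\theta^2).$$
Substituting,
$$g\ln g+g'\ln g'+\rho\ln(gg')=4\chi w\ln w+w\,\xi(\theta),\tag{3}$$
where
$$\begin{aligned}\xi(\theta)&:=(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)+(1-\theta^2)\ln(1-\theta^2)\\&=\sum_{j\ge2}\left(\frac1{j(2j-1)}+\frac1{j(j-1)}\right)\theta^{2j}.\end{aligned}$$
The series follows from the identity $(1-z)\ln(1-z)=-z+\sum_{j\ge2}z^j/(j(j-1))$, valid for $|z|\le1$.

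The inequality $z\ln z\ge z-1$ at $z=\chi w$ gives $\chi w\ln w\ge w(\chi-\chi\ln\chi)-1$. Using $\mathbb E[w]=1$ and the same identity at $z=\theta^2/2$,
$$\mathbb E[\chi w\ln w]\ge\mathbb E[w(\chi-\chi\ln\chi-1)]=-\mathbb E\Big[w\sum_{j\ge2}\frac{2^{-j}\theta^{2j}}{j(j-1)}\Big].$$
The expectation of (3) is therefore at least
$$\mathbb E\Big[w\sum_{j\ge2}\Big(\frac1{j(2j-1)}+\frac{1-2^{2-j}}{j(j-1)}\Big)\theta^{2j}\Big]\ge\frac16\mathbb E[w\theta^4]\ge\frac1{12}\mathbb E[g\theta^4].$$
∎

### B.3 Proof of Lemma 3.6

Since $4q/3-1=k+q/3$, differentiation gives
$$\psi_k(v)=k\phi_k(v)+\frac{v^{4q/3}}{1024}.$$
For $v\in[0,1]$ we also have
$$0\le\psi_k(v)\le v\phi_k'(v)=\frac{v^q+3v^{4q/3}}{768}\le\frac{v^q}{192}.$$
The function $\theta\mapsto\theta\psi_k(v)-\theta^4/12$ is maximized where $\theta^3=3\psi_k(v)$. Hence
$$\theta\psi_k(v)-\frac{\theta^4}{12}\le\frac{(3\psi_k(v))^{4/3}}4\le\frac14\left(\frac{v^q}{64}\right)^{4/3}=\frac{v^{4q/3}}{1024}=\psi_k(v)-k\phi_k(v).$$
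∎

### B.4 Proof of Theorem 3.4

For a coupling of $Y\sim\nu$ and $Y'\sim\nu'$, write $v_i(y):=\Pr[Y'_i\ne Y_i\mid Y=y]$ for $y$ in the support of $\nu$. Define
$$W(\nu,\nu'):=\min_{\text{couplings}}\ \sum_i\mathbb E\big[\phi_{k_i}(v_i(Y))\big].$$
The minimum exists by compactness. Call $(\lambda,\nu,\nu')$ *admissible* if $\lambda$ is a pinning of $\mu$ and $\nu,\nu'\ll\lambda$. Put
$$K(\lambda,\nu,\nu'):=H(\nu\|\lambda)+H(\nu'\|\lambda),\qquad\Gamma:=\sup_{\text{admissible}}(W-K).$$
Then $\Gamma\le\sum_i\phi_{k_i}(1)<\infty$. Since $\phi_k(v)\ge v^{k+1}/(768(k+1))$, it suffices to show that $\Gamma\le0$.

Fix an admissible triple, with values $W$ and $K$, and fix $0<h\le1/(4n)$. Let $g_i:=\nu_i/\lambda_i$ and $g_i':=\nu_i'/\lambda_i$ on the support of $\lambda_i$. Define $\theta_i$ and $\rho_i$ from these densities as in Lemma 3.5, and set
$$\Xi:=\frac1{12}\sum_i\frac{\mathbb E_{\nu_i}[\theta_i^4]}{k_i}.$$

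**Step 1: a common signal.** Draw $Y\sim\nu$. Given $Y=y$, let $Z=(i,y_i)$ with probability $h(1-\theta_i(y_i))/k_i$ for each $i$, and let $Z=0$ otherwise. The listed probabilities sum to at most $2nh\le1/2$. Define $Z'$ from $Y'\sim\nu'$ in the same way, with $1+\theta_i$ in place of $1-\theta_i$. Then
$$\Pr[Z=(i,b)]=\frac h{k_i}\lambda_i(b)\rho_i(b)=\Pr[Z'=(i,b)],\tag{4}$$
so $Z$ and $Z'$ have the same law.

For each value $z$ of positive probability, let $\nu^z$ be the law of $Y$ given $Z=z$, and let $\nu'^z$ be the law of $Y'$ given $Z'=z$. If $z=(i,b)$, these are $\nu$ and $\nu'$ conditioned on $y_i=b$, and we let $\lambda^z$ be $\lambda$ conditioned on the same event. We put $\lambda^0:=\lambda$.

Every triple $(\lambda^z,\nu^z,\nu'^z)$ is admissible. Denote its values by $W^z$ and $K^z$.

**Step 2: the entropy.** Let $\zeta(y):=\Pr[Z=0\mid Y=y]$ and $\bar\zeta:=\mathbb E_\nu[\zeta]$. On the support of $\nu^z$, the density $\nu^z/\lambda^z$ is obtained by multiplying $\nu/\lambda$ by $1/g_i(b)$ if $z=(i,b)$, and by $\zeta/\bar\zeta$ if $z=0$. Take logarithms and average over $(Y,Z)$. By (4),
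$$\mathbb E[H(\nu^Z\|\lambda^Z)]=H(\nu\|\lambda)-h\sum_i\frac{\mathbb E_{\lambda_i}[\rho_i\ln g_i]}{k_i}+\mathbb E_\nu\big[\zeta\ln(\zeta/\bar\zeta)\big].$$
Since $\ln z\le z-1$, the last term is at most $\operatorname{Var}_\nu(\zeta)/\bar\zeta$. This is at most $2n^2h^2$, because $1/2\le1-2nh\le\zeta\le1$.

Add the corresponding estimate for $\nu'$. Lemma 3.5 and then (A2) give
$$\begin{aligned}\mathbb E[K^Z]&\le K+h\sum_i\frac{H(\nu_i\|\lambda_i)+H(\nu_i'\|\lambda_i)}{k_i}-h\Xi+4n^2h^2\\&\le(1+h)K-h\Xi+4n^2h^2.\end{aligned}\tag{5}$$

**Step 3: the cost.** Draw $Z$, and then draw $(Y,Y')$ from an optimal coupling of $\nu^Z$ and $\nu'^Z$. This is a coupling of $\nu$ and $\nu'$, and $(Y,Z)$ has the same joint law as in Step 1. Let $v_i$ and $v_i^z$ be the conditional disagreement probabilities of this coupling and of its component $z$, respectively. Then
$$v_i(y)=\mathbb E[v_i^Z(y)\mid Y=y].$$
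Moreover, $v_i^z(y)=0$ when $z=(i,y_i)$, because both vectors then have $i$th coordinate $y_i$.

The convex function $\phi_{k_i}$ lies above its tangent at $v_i(y)$. At the point $0$ it exceeds that tangent by exactly $\psi_{k_i}(v_i(y))$. Averaging over $Z$ and then using Lemma 3.6,
$$\begin{aligned}\mathbb E[\phi_{k_i}(v_i^Z(y))\mid Y=y]&\ge\phi_{k_i}(v_i(y))+\frac h{k_i}\big(1-\theta_i(y_i)\big)\psi_{k_i}(v_i(y))\\&\ge(1+h)\,\phi_{k_i}(v_i(y))-\frac{h\,\theta_i(y_i)^4}{12k_i}.\end{aligned}$$
Sum over $i$ and average over $y\sim\nu$. The cost of our coupling is at least $W$, so
$$\mathbb E[W^Z]\ge(1+h)W-h\Xi.\tag{6}$$

**Step 4: conclusion.** Subtracting (5) from (6),
$$\Gamma\ge\mathbb E[W^Z-K^Z]\ge(1+h)(W-K)-4n^2h^2.$$
The error term does not depend on the triple. Taking the supremum over admissible triples gives $\Gamma\ge(1+h)\Gamma-4n^2h^2$, that is, $\Gamma\le4n^2h$. Let $h\to0$. ∎

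### B.5 Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** Let $\mu$ be the law of the vector in Lemma 3.3. Regard $A$ and $\mathcal D:=\mathcal D(A,\mathcal B)$ as functions of that vector. Apply Theorem 3.4 with
$$\nu:=\frac{e^{\mathcal D/768}\,\mu}{\mathbb E_\mu[e^{\mathcal D/768}]},\qquad\nu':=\mu(\,\cdot\mid A\in\mathcal B).$$
Given $Y$, the law of the network determined by $Y'$ is a candidate for $\eta$ in (1). The neighborhood of $i$ can differ in the two networks only if $Y_i\ne Y'_i$. Hence
$$\frac{\mathbb E_\nu[\mathcal D]}{768}\le H(\nu\|\mu)+H(\nu'\|\mu)=\frac{\mathbb E_\nu[\mathcal D]}{768}-\ln\mathbb E_\mu[e^{\mathcal D/768}]-\ln\Pr[A\in\mathcal B],$$
which is the claim. ∎

**Proof of Corollary 3.2.** Take $k_i=M$, and let $\mathcal G:=\{A:\|c(A)\|_{1+1/M}\le\Lambda\}$. Fix $a\in\mathbb R$ such that $\mathcal B:=\{f\le a\}$ is nonempty.

Suppose that $A\in\mathcal G$ and $f(A)\ge a+u\Lambda$. Averaging (2) over the optimal $\eta$ and applying Hölder's inequality gives
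$$u\Lambda\le\sum_ic_i(A)v_i\le\Lambda\|v\|_{M+1}.$$
Thus $\mathcal D(A,\mathcal B)\ge u^{M+1}/(M+1)$. By Theorem 3.1 and Markov's inequality,
$$\Pr[f\le a]\,\Pr[f\ge a+u\Lambda,\ A\in\mathcal G]\le e^{-u^{M+1}/C_M}.$$
This also holds when $\mathcal B$ is empty.

With $a=\operatorname{med}f$, the first factor is at least $1/2$, so the upper tail is at most $\delta+2e^{-u^{M+1}/C_M}$. With $a=\operatorname{med}f-u\Lambda$, the second factor is at least $1/4$, so the lower tail is at most $4e^{-u^{M+1}/C_M}$. ∎

### B.6 Proof of Proposition 3.7

Both converses use the following observation.

**Lemma B.1.** *Take $m$ copies with pairwise disjoint links, such that every set of $s\le n$ agents contains fewer than $Q$ of them. Generate each with probability $1/2$, and generate no other copy. Then there is a set $\mathcal B$ with*
$$\Pr[A\in\mathcal B]\ge\tfrac12,\qquad\Pr[d(A,\mathcal B)>s]\ge\Pr[\operatorname{Bin}(m,\tfrac12)\ge m/2+Q].$$

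*Proof.* The network determines which copies are present, and the weighted and unweighted models coincide. Let $X(A)$ be the number of copies present, and let $\mathcal B:=\{X\le m/2\}$.

If a copy is present in exactly one of $A$ and $A'$, then all its nodes have different neighborhoods in the two networks, since none of them is isolated in the copy. Hence $d(A,A')\le s$ implies $|X(A)-X(A')|<Q$. It follows that $X(A)\ge m/2+Q$ implies $d(A,\mathcal B)>s$. ∎

If $m\to\infty$ and $Q=O(\sqrt m)$, the binomial probability stays bounded away from zero, by the central limit theorem.

**Proof of Proposition 3.7.** Condition 2 implies that each $k(r)\ge1$, since every label is used. Condition 1 then follows from Theorem 3.1.

Suppose now that condition 2 fails for a type $t$. Choose $\epsilon>0$ so small that the numbers $\gamma_r:=1/k(r)-\epsilon$ are positive and
$$\gamma:=\sum_a\gamma_{r(t,a)}>1.$$
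For a large integer $s$, let $|V_r|:=\lceil s^{1+\gamma_r}\rceil$. Draw $m_0:=\lceil s^2\ln^2s\rceil$ independent uniform lists that respect the labels of $t$.

A list lies inside a given set of $s$ agents with probability $O(s^{-\gamma})$. The number of lists inside that set is therefore binomial with mean $\bar Q=O(s\ln s)$. Take $Q:=\lceil Cs\ln s\rceil$ with a large constant $C$. The set contains at least $Q$ lists with probability at most $(e\bar Q/Q)^Q\le2^{-Q}$. There are at most $n^s=e^{O(s\ln s)}$ such sets. For $C$ large enough, with probability tending to one, each of them contains fewer than $Q$ lists.

Two lists share at least two agents with probability $O(s^{-2-2\min_r\gamma_r})$, so the expected number of such pairs is $o(m_0)$. We can thus fix a sample that has the previous property and at most $m_0/2$ such pairs. Delete one list from each pair. At least $m_0/2$ copies remain, and their links are disjoint.

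Since $Q=O(\sqrt{m_0})$, Lemma B.1 gives a SUGM and a set $\mathcal B$ with
$$\Pr[A\in\mathcal B]\ge1/2,\qquad\Pr[d(A,\mathcal B)>s]\ge c_0,\tag{7}$$
where $c_0>0$ does not depend on $s$.

If $d(A,\mathcal B)>s$, then every $\eta$ in (1) has $\sum_iv_i>s$. Some population then has $\sum_{i\in V_r}v_i>s/R$, and Jensen's inequality gives
$$\sum_{i\in V_r}v_i^{k(r)+1}\ge\frac{(s/R)^{k(r)+1}}{|V_r|^{k(r)}}=\Omega\big(s^{\epsilon k(r)}\big).$$
By (7), $\Pr[A\in\mathcal B]\,\mathbb E[e^{c\mathcal D(A,\mathcal B)}]\to\infty$ for every $c>0$. So condition 1 fails. ∎

With one population and a type on $M$ nodes, the construction works for any $\gamma_1>1/M$. The stable statistic $d(\cdot,\mathcal B)$ then fluctuates by $s=\Theta(n^{1/(1+\gamma_1)})$. This proves the claim made after the proposition.

### B.7 Proof of Proposition 3.8

Suppose that $M:=M_n=o(\ln n)$. Apply Corollary 3.2, whose proof only requires $M$ to be an upper bound on the subgraph sizes. Take $c_i=1$, $\Lambda=n^{M/(M+1)}$ and $u^{M+1}=C_M\ln n$. With probability at least $1-6/n$,
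$$\frac{|f_n(A)-\operatorname{med}f_n|}n\le\left(\frac{C_M\ln n}n\right)^{1/(M+1)}.$$
For large $n$ the right side is at most $n^{-1/(2M+2)}$, which tends to zero.

Otherwise there is $c\in(0,1]$ such that $M:=\lceil c\ln n\rceil\le M_n$ for infinitely many $n$. For these $n$, draw $m_0:=\lfloor n^2/(16M^2)\rfloor$ independent uniform paths on $M$ agents. The expected number of pairs of paths that share a link is at most
$$\binom{m_0}2\frac{(M-1)^2}{\binom n2}\le\frac{m_0^2M^2}{n^2}\le\frac{m_0}{16}.$$
So there are at most $m_0/2$ such pairs with probability at least $7/8$.

Let $s:=\lfloor e^{-3/c}n\rfloor$ and $Q:=\lceil n/\ln n\rceil$. A path lies in a given set of $s$ agents with probability at most $(s/n)^M\le n^{-3}$. The probability that some such set contains $Q$ of the paths is at most
$$2^n(m_0n^{-3})^Q\le2^nn^{-Q}\le(2/e)^n.$$

For large $n$, fix a sample with at most $m_0/2$ overlapping pairs and no such set. Delete one path from each overlapping pair. Since $Q=O(\sqrt{m_0})$, Lemma B.1 gives a stable statistic $d(\cdot,\mathcal B)$ that vanishes with probability at least $1/2$ and exceeds $e^{-3/c}n$ with probability bounded away from zero. Condition 1 therefore fails. ∎

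### B.8 Proofs of Corollaries 4.1–4.3

**Proof of Corollary 4.1.** Fix $A,A'\in\mathcal N$. Let $S:=\{i:A_i\ne A_i'\}$ and $e_i:=|a_i^*(A)-a_i^*(A')|$.

An agent $i\notin S$ has the same best response function on both networks, so (A3) gives $e_i\le(G(A)e)_i$. For $i\in S$ we have $e_i\le1$. Thus $e\le G(A)e+\mathbf 1_S$, and iteration yields $e\le(I-G(A))^{-1}\mathbf 1_S$. It follows that
$$f(A)-f(A')\le\tfrac1n\mathbf 1^\top e\le\sum_{i\in S}\kappa_i(A).$$
Corollary 3.2 with $c=\kappa$ gives the first claim.

The row sums of $(I-G(A))^{-1}$ are at most $1/(1-\beta)$, so $\|\kappa\|_1\le1/(1-\beta)$. Also,
$$\|\kappa\|_{1+1/M}\le\|\kappa\|_1^{M/(M+1)}\|\kappa\|_\infty^{1/(M+1)}.$$
If $\|\kappa\|_\infty\to0$ in probability, we can therefore choose $\Lambda\to0$ and $\delta\to0$. Taking $u=\Lambda^{-1/2}$ gives the second claim. ∎

**Proof of Corollary 4.2.** Fix an optimal seed set for $A$. It has at most $\ell$ members. List the seeds first, followed by the other adopters in order of adoption, and let $P(A)$ consist of the first $\ell$ agents on this list.

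On another network $A'$, use the same seeds together with every $i\in P(A)$ such that $A_i\ne A_i'$. Each remaining member of $P(A)$ has the same rule on both networks, and on $A$ it adopted in response to a subset of its predecessors. By monotonicity and induction along the list, all of $P(A)$ adopts on $A'$. Hence
$$s_\ell(A')-s_\ell(A)\le|\{i\in P(A):A_i\ne A'_i\}|.$$
Apply Corollary 3.2 to $f=-s_\ell$, with $c(A)=\mathbf 1_{P(A)}$, $\Lambda=\ell^{M/(M+1)}$ and $\delta=0$. ∎

**Proof of Corollary 4.3.** For each outcome $o$, let $\mathcal B_o$ be the set of networks in $\mathcal N$ that have a pure Nash equilibrium with outcome $o$. Take $k_i=M$. By independence and Theorem 3.1, for each nonempty $\mathcal B_o$,
$$\Pr\big[A\in\mathcal B_o,\ \mathcal D(A',\mathcal B_o)>768\ln(N/\epsilon)\big]\le\epsilon/N.$$
With probability at least $1-\epsilon$, none of these events occurs. In that case, for every $o$ with $A\in\mathcal B_o$, the optimal $\eta$ for $A'$ satisfies
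$$d(A',\mathcal B_o)\le\sum_iv_i\le n^{M/(M+1)}\|v\|_{M+1}\le\big(C_Mn^M\ln(N/\epsilon)\big)^{1/(M+1)}.$$
Let $A''\in\mathcal B_o$ be nearest to $A'$, and let $a'$ be an equilibrium on $A''$ with outcome $o$. At $a'$, every agent with $A'_i=A''_i$ is best responding on $A'$. ∎

## References

[1] X. Xu and F. Parise, "On the asymptotic convergence of subgraph generated models," arXiv:2408.04541, 2024.

[2] A. G. Chandrasekhar and M. O. Jackson, "A network formation model based on subgraphs," arXiv:1611.07658, 2016.

[3] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[4] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geom. Funct. Anal.*, vol. 6, 1996.

[5] A. Dembo, "Information inequalities and concentration of measure," *Ann. Probab.*, vol. 25, 1997.

[6] P.-M. Samson, "Concentration of measure inequalities for Markov chains and Φ-mixing processes," *Ann. Probab.*, vol. 28, 2000.

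[7] D. Paulin, "The convex distance inequality for dependent random variables, with applications to the stochastic travelling salesman and other problems," *Electron. J. Probab.*, vol. 19, 2014.

[8] R.-R. Zhang, "When Janson meets McDiarmid: Bounded difference inequalities under graph-dependence," arXiv:2110.05374, 2021.

[9] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[10] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[11] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, "A tail bound for read-$k$ families of functions," arXiv:1205.1478, 2012.

[12] M. Saks, A. Srinivasan and R. Valieva, "Concentration from product moments via an additional element of randomness," arXiv:2608.04125, 2026.

[13] N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong, "Entropic independence: Optimal mixing of down-up random walks," in *Proc. STOC*, 2022.

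[14] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," in *Proc. FOCS*, 2022.

[15] R. Eldan and O. Shamir, "Log concavity and concentration of Lipschitz functions on the Boolean hypercube," arXiv:2007.13108, 2020.

[16] F. Parise and A. Ozdaglar, "Graphon games: A statistical framework for network games and interventions," *Econometrica*, vol. 91, 2023.

[17] B. Golub and M. O. Jackson, "Naïve learning in social networks and the wisdom of crowds," *Amer. Econ. J.: Microeconomics*, vol. 2, 2010.

[18] D. Acemoglu, V. M. Carvalho, A. Ozdaglar and A. Tahbaz-Salehi, "The network origins of aggregate fluctuations," *Econometrica*, vol. 80, 2012.
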